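# Causal Matching with Hidden Objects: 2v+2 Domains Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The perfect-match theorem of Mahajan, Tople and Sharma states that a penalty on pairs of inputs from the same object recovers the causal predictor as the sample size tends to infinity. The learner must be told which inputs share an object. We remove this requirement and determine its cost. Suppose that $n$ objects appear in each of $m$ domains in unknown order, and that the level sets of the predictor class have growth exponent $v$ (which is at most their VC dimension). When the domains have comparable noise, minimizing the perfect-match objective over both the predictor and the matching gives squared error $O(n^{-1+2v/(m-1)})$ for every $m\ge 2v+2$. A matching lower bound shows that this rate is optimal up to constants, and that no method is uniformly consistent when $m\le 2v+1$. The guarantee holds even when the true matches cannot be recovered.

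## 1 Introduction

In domain generalization, a model is trained on several distributions and deployed on another. Mahajan et al. (2021) describe each input as a view of an *object*, whose causal features $X_C$ are common to all its views. Their Theorem 1 says that, with infinitely many samples and a suitable penalty weight, penalizing the distance between views of the same object yields the causal predictor $f^*=\mathbb E[Y\mid X_C]$.

Object identities are often unavailable. For that case they propose MatchDG, which estimates the matches. Their theorem does not cover it, and on their rotated benchmarks only 18–29% of the estimated matches are correct. Better estimation is not always possible: if inputs reveal only a discrete attribute of their object, then objects with the same attribute are indistinguishable.

We show that correct matches are unnecessary. If the domains contain the same objects, a function of the object takes exactly the same list of values in every domain. A function that responds to noise does so only by chance, and each further domain makes this less likely by a factor of order $n^{-1/2}$. A class with about $n^v$ behaviors on the sample can exploit such chance events only while $(m-1)/2\le v$. We prove that this count gives the exact threshold.

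**Contributions.**

1. We extend the perfect-match theorem to hidden objects, with a finite-sample rate, an explicit penalty weight, and tolerance to some corrupted examples.
2. We prove that the worst-case error with hidden objects has order exactly $\min\{1,n^{-1+2v/(m-1)}\}$ for all fixed $m\ge2$ and $v\ge1$.

## 2 Related Work

**Learning from known pairs.** Heinze-Deml and Meinshausen (2021) introduced penalties within groups of known identity, and Mahajan et al. (2021) extended them to multiple domains. Veitch et al. (2021) and Gao et al. (2024) give population conditions under which an invariant predictor is optimal on a target domain. Von Kügelgen et al. (2021) identify content variables from pairs. Bai et al. (2025) prove finite-pair bounds for linear predictors when the supplied pairs carry additive noise. All these guarantees take the pairs, or the invariance itself, as given.

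**Unpaired domains.** Sturma et al. (2023), Timilsina et al. (2024) and Shrestha and Fu (2024) identify shared variables from the per-domain distributions, under structural assumptions on the generator. Our upper bound also applies when these distributions do not determine $f^*$.

**Shuffled data.** Unknown correspondences have been studied for linear measurements (Unnikrishnan et al., 2015), Gaussian views (Wang and Hu, 2026), isometric embeddings (Syrota et al., 2026) and supervised learning (Chen et al., 2026). The closest work concerns the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). Jiao et al. detect dependence between two shuffled samples by comparing the sums of maximally correlated functions, assuming that the joint law is known. We use the same signal. Here the law is unknown and the shared function must be selected from a class, which is what produces the threshold in $m$.

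**Techniques.** The upper bound combines symmetrization (Vapnik and Chervonenkis, 1971), Littlewood–Offord anti-concentration (Erdős, 1945) and an offset argument (Liang et al., 2015). The lower bound uses Le Cam's method and a second-moment count of zeros, as in the study of additive processes (Khoshnevisan and Xiao, 2002).

## 3 Insufficiency of per-domain distributions

Let $X=(a_1,a_2)$ consist of two independent fair bits, and let $Y=a_1a_2$. In model $\theta\in\{1,2\}$, the bit $a_\theta$ belongs to the object and the other bit is redrawn for each view. The causal predictor is $f^*=a_\theta/2$. The law of $(X,Y)$ is the same in both models and in every domain. Thus no criterion that depends only on the per-domain distributions can identify $f^*$.

A shuffled sample of $n$ shared objects does identify it. The number of inputs with $a_\theta=1$ is equal in all $m$ domains, whereas the counts of the other bit agree with probability at most $n^{-(m-1)/2}$.

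The matches themselves stay unknown. Given the data and $\theta$, the true correspondence between two domains is uniform over the bijections that preserve $a_\theta$. Any estimated matching therefore contains at most two correct pairs in expectation.

## 4 Causal Matching with Hidden Objects

### 4.1 Data-generating process

We draw $n\ge 2$ independent copies of
$$\bigl(O,\ (X^1,Y^1),\dots,(X^m,Y^m)\bigr),\qquad m\ge2 .$$
Given the object $O$, the $m$ labeled views are independent, and their laws may depend on the domain. The learner receives each domain as an unordered collection of $n$ labeled inputs. An adversary may first replace up to $b<n/2$ examples per domain, where $b$ is known. The main case is $b=0$.

Predictors $f\in\mathcal F$ take values in a convex subset of $\mathbb R^K$ of diameter at most $B$. On this set, the loss $\ell(\cdot,y)$ is differentiable and $\sigma$-strongly convex, with gradient norm at most $L$. We assume that all suprema below are measurable.

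**Assumption 1 (causal predictor).** There is $f^*\in\mathcal F$ such that $f^*(X^d)$ is the same function of $O$ for all $d$, and $\mathbb E[\nabla\ell(f^*(X^d),Y^d)\mid O]=0$.

For squared loss, this says that $f^*=\mathbb E[Y\mid O]$, which equals $\mathbb E[Y\mid X_C]$ in the causal model of Mahajan et al. For cross-entropy on bounded logits that sum to zero, it says that the softmax of $f^*$ is $P(Y\mid O)$.

We allow the non-causal part of an input to depend on its noisy label, as in their slab dataset. Their structural equations exclude this dependence. Without it, $f^*$ already minimizes the training risk and no penalty is needed.

For a coordinate $j$ and a level $s$, call $\{x:f_j(x)>s\}$ a *level set* of $f$.

**Assumption 2 (complexity).** There are integers $1\le v\le p$ such that, for every $N$, as $f$ ranges over $\mathcal F$:

- (a) for each fixed $(j,s)$, the level sets have at most $(N+2)^v$ traces on any $N$ inputs;
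- (b) on any $N$ triples $(x,j,s)$, the indicators $\mathbf 1\{f_j(x)>s\}$ form at most $(N+2)^p$ patterns.

By Sauer's lemma, both conditions hold with $v=p$ if $\mathcal F$ has pseudo-dimension at most $p$. Only $v$ will affect the exponent of the rate.

We measure error by
$$\mathcal E(f)=\frac1m\sum_{d=1}^m\mathbb E\|f(X^d)-f^*(X^d)\|^2 .$$
If the input law of a test domain has density at most $D_0$ with respect to the pooled training law, the squared error there is at most $D_0\,\mathcal E(f)$. This holds however the test domain relates non-causal features to labels.

### 4.2 An invariance condition that needs no matches

Let $\tilde X^d$ be a fresh view of the same object in domain $d$. The *instability* of a set $A$ is
$$V_d(A)=P\bigl(\mathbf 1_A(X^d)\ne\mathbf 1_A(\tilde X^d)\bigr).$$

**Assumption 3 (comparable noise).** There is $\gamma\in(0,1]$ such that $V_d(A)\ge\gamma V_{d'}(A)$ for all level sets $A$ and all $d,d'$.

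It suffices that $P(X^d\in\cdot\mid O)\ge\gamma P(X^{d'}\in\cdot\mid O)$ for all $d,d'$, because $V_d(A)=2\,\mathbb E\min_c\mathbb E[(\mathbf 1_A(X^d)-c)^2\mid O]$.

Let $N_d(A)$ count the inputs of domain $d$ that lie in $A$, before corruption. Call $A$ *balanced* if $|N_d(A)-N_m(A)|\le4b$ for all $d$. The level sets of $f^*$ are balanced. The next result is a converse that uses no labels. Its proof is in Appendix A.2.

**Proposition 1.** *Let Assumptions 1–3 hold and let $m\ge2v+2$. Fix $(j,s)$, and let $A$ range over the corresponding level sets. Then*
$$\mathbb E\sup_{A\ \mathrm{balanced}}\ \max_dV_d(A)\le\frac{6(8b+1)^2(2mn+2)^{2v/(m-1)}+20\log\bigl(m(4n+2)^v\bigr)}{\gamma n}.$$

### 4.3 The perfect-match theorem without observed objects

A *candidate matching* $\Omega$ consists of $n-2b$ disjoint cross-domain pairs for each pair of domains. We use the objective of Mahajan et al., with the penalty on the output layer as in their implementation:
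$$J(f,\Omega)=\sum_{(x,y)\ \mathrm{observed}}\ell(f(x),y)+\lambda\sum_{(x,x')\in\Omega}\|f(x)-f(x')\|.\tag{1}$$
The proof of the following theorem is in Appendix A.3.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda\ge mn^2$. In parts 1 and 2, $C$ depends only on $K,B,L,\sigma$.*

1. ***Observed objects.** If $b=0$ and $\Omega$ is fixed to the true matching, every minimizer $\hat f$ of (1) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le \frac{Cp\log(mn)}{n}.$$

2. ***Hidden objects.** If Assumption 3 holds and $m\ge2v+2$, every joint minimizer $(\hat f,\hat\Omega)$ of (1) satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le\frac{C}{\gamma n}\Bigl[(1+b)^2(2mn+2)^{2v/(m-1)}+p\log(mn)\Bigr].$$

3. ***Optimality.** For all $m\ge2$ and $v\ge1$ there is $c>0$ with the following property. For all large $n$, there are a class $\mathcal F$ of $[0,1]$-valued functions and a finite family of models on which every learner with hidden objects has*
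$$\max_{\mathrm{models}}\ \mathbb E\,\mathcal E(\hat f)\ge c\,\min\bigl\{1,\ n^{-1+2v/(m-1)}\bigr\}.$$
*These models satisfy Assumptions 1–3 for squared loss, with $p=v+1$, $\gamma=1/3$ and $b=0$.*

Exact minimization is not needed in parts 1 and 2. It is enough that the objective value be at most the training loss of $f^*$.

### 4.4 Comparison with past work

Part 1 is a finite-sample form of the original theorem. It follows from standard arguments and serves as a benchmark. Parts 2 and 3 are the new results. For fixed $m,v,p,\gamma$ and $b=0$, they give the following comparison.

| Objects | Domains | Worst-case error |
|---|---|---|
| observed | $m\ge2$ | $O(\log n/n)$ |
| hidden | $m\le2v+1$ | $\Theta(1)$ |
| hidden | $m\ge2v+2$ | $\Theta(n^{-1+2v/(m-1)})$ |

For $v=1$, three domains are insufficient, four give $n^{-1/3}$, and five give $n^{-1/2}$. Once $m-1\ge2v\log(2mn+2)$, part 2 matches the bound for observed objects up to the factor $1/\gamma$.

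## 5 Conclusion

When the domains share their objects, additional domains can replace object annotations, and Theorem 1 gives the exact trade-off.

The result has limits. Unlike the original asymptotic statement, it requires a class of bounded complexity, comparable noise, and the same objects in every domain up to $b$ exceptions. We do not claim that the dependence on a growing $b$ is optimal. The lower bound is for the worst class, and it uses non-causal features that depend on the label, so particular problems may need fewer domains. Finally, we give no efficient algorithm for minimizing (1).

## References

- Bai, R., Currie, E., Ji, Y., Kim, M., Zhou, Z., and Inouye, D. I. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025.
- Bai, Z. and Hsing, T. The broken sample problem. *Probab. Theory Related Fields*, 2005.
- Chen, A., Gentile, C., Kaplan, H., and Koren, T. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
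- Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- Gao, H., et al. Consistency regularization for domain generalization with logit attribution matching. *UAI*, 2024.
- Heinze-Deml, C. and Meinshausen, N. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021.
- Jiao, S., Wu, Y., and Xu, J. The broken sample problem revisited. arXiv:2503.14619, 2025.
- Khoshnevisan, D. and Xiao, Y. Level sets of additive Lévy processes. *Ann. Probab.*, 2002.
- Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- Mahajan, D., Tople, S., and Sharma, A. Domain generalization using causal matching. *ICML*, 2021. arXiv:2006.07500.
- Shrestha, S. and Fu, X. Content-style learning from unaligned domains. arXiv:2411.03755, 2024.
- Sturma, N., Squires, C., Drton, M., and Uhler, C. Unpaired multi-domain causal representation learning. arXiv:2302.00993, 2023.
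- Syrota, S., Lopez I Serrano, A., Franck, J., and Hauberg, S. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.
- Timilsina, S., Shrestha, S., and Fu, X. Identifiable shared component analysis of unpaired multimodal mixtures. arXiv:2409.19422, 2024.
- Unnikrishnan, J., Haghighatshoar, S., and Vetterli, M. Unlabeled sensing with random linear measurements. arXiv:1512.00115, 2015.
- Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- Veitch, V., D'Amour, A., Yadlowsky, S., and Eisenstein, J. Counterfactual invariance to spurious correlations. arXiv:2106.00545, 2021.
- von Kügelgen, J., et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- Wang, R. and Hu, J. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

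## A Theory and Proofs

### A.1 A standard deviation bound

Write $P$ for expectation and $P_n$ for the average over $n$ i.i.d. points.

**Lemma 1.** *Let $\Xi$ be a class of functions with $|\xi|\le M$. Suppose that on any $2n$ points, some $\mathcal N$ or fewer members of $\Xi$ approximate every member to within $\tau$ in maximum norm. For $0<a\le1/M$,*
$$\mathbb E\sup_{\xi\in\Xi}\bigl[(P-P_n)\xi-aP\xi^2\bigr]\le\frac{5\log\mathcal N}{an}+6\tau .$$

*Proof.* Put $\eta=\xi-a\xi^2/2$, so that $|\eta|\le\frac32|\xi|$. The bracket equals $(P-P_n)\eta-\frac a2(P+P_n)\xi^2$. Introduce a second sample, marked by primes, and independent signs $\epsilon_i$. Jensen's inequality and symmetry bound the expectation by $\frac1n\mathbb E\sup_\xi G_\xi$, where
$$G_\xi=\sum_i\Bigl[\epsilon_i(\eta_i'-\eta_i)-\frac a2(\xi_i^2+\xi_i'^2)\Bigr].$$
Condition on both samples. Replacing $\xi$ by its approximation changes each summand by at most $6\tau$. Since $(\eta_i'-\eta_i)^2\le\frac92(\xi_i^2+\xi_i'^2)$ and $\cosh z\le e^{z^2/2}$, we have $\mathbb E_\epsilon e^{aG_\xi/5}\le1$. The expected maximum of $\mathcal N$ such variables is therefore at most $5\log\mathcal N/a$. ∎

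### A.2 Proof of Proposition 1

Put $q=m-1\ge3$ and $\Pi=(2mn+2)^v$. Draw a fresh view $\tilde X_i^d$ for every object $i$ and domain $d$, and define
$$k_d(A)=\#\{i:\mathbf 1_A(X_i^d)\ne\mathbf 1_A(\tilde X_i^d)\}.$$
Let $\Delta=\sup_{A,d}[V_d(A)/2-k_d(A)/n]$. The level set of $f^*$ shows that $\Delta\ge0$. Apply Lemma 1 to the disagreement indicators, with $M=1$, $a=1/2$ and $\tau=0$. This gives
$$V_d(A)\le\frac{2k_d(A)}n+2\Delta,\qquad \mathbb E\Delta\le\frac{10\log(m(4n+2)^v)}n.\tag{2}$$

We may generate these data by drawing two views for each $(i,d)$ and tossing an independent fair coin to decide which one is $X_i^d$. Condition on the $2mn$ views. There are at most $\Pi$ traces, and $k_d(A)$ does not depend on the coins.

For a fixed trace, the counts $N_d(A)$ are independent across $d$. Each is a constant plus a $\mathrm{Bin}(k_d(A),\frac12)$ variable, whose atoms have mass at most $k_d(A)^{-1/2}$. Given $N_m(A)$, balance confines each of the other $q$ counts to $8b+1$ values. So a trace with $\min_dk_d(A)\ge k>0$ is balanced with probability at most $((8b+1)/\sqrt k)^q$.

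Let $\kappa$ be the maximum of $\min_dk_d(A)$ over balanced $A$, and let $k_0=(8b+1)^2\Pi^{2/q}$. A union bound gives $P(\kappa\ge k)\le(k_0/k)^{q/2}$. Integrating,
$$\mathbb E\kappa\le k_0\Bigl(1+\frac2{q-2}\Bigr)\le3k_0 .$$
For a balanced $A$, apply (2) in a domain that minimizes $k_d(A)$. Assumption 3 yields $\gamma\max_dV_d(A)\le2\kappa/n+2\Delta$. Taking expectations finishes the proof. ∎

### A.3 Proof of Theorem 1

**A reduction for parts 1 and 2.** Define
$$V(f)=\frac1m\sum_d\mathbb E\|f(X^d)-f(\tilde X^d)\|,$$
$$\xi_f=\frac1m\sum_d\bigl[\ell(f(X^d),Y^d)-\ell(f^*(X^d),Y^d)\bigr].$$
Let $g=f-f^*$ and $\rho^d=\nabla\ell(f^*(X^d),Y^d)$. Given $O$, the vector $\rho^d$ has mean zero and is independent of $\tilde X^d$. Also $f^*(X^d)=f^*(\tilde X^d)$. Hence
$$\mathbb E\langle\rho^d,g(X^d)\rangle=\mathbb E\langle\rho^d,f(X^d)-f(\tilde X^d)\rangle ,$$
and strong convexity gives
$$P\xi_f\ge\frac\sigma2\mathcal E(f)-LV(f).\tag{3}$$

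We have $|\xi_f|\le LB$ and $P\xi_f^2\le L^2\mathcal E(f)$. Apply Assumption 2(b) to $2mn$ inputs, all $K$ coordinates, and a grid of levels with spacing $1/n$. This gives an approximating set for $\{\xi_f\}$ with $\tau=L\sqrt K/n$ and $\log\mathcal N\le Cp\log(mn)$. Lemma 1 with $a=\min\{1/(LB),\sigma/(4L^2)\}$ yields
$$\mathbb E\sup_f\Bigl[(P-P_n)\xi_f-\frac\sigma4\mathcal E(f)\Bigr]\le\frac{Cp\log(mn)}n,\tag{4}$$
where $P_n$ refers to the uncorrupted sample.

In each pair of domains, at least $n-2b$ objects have both views uncorrupted. Thus $f^*$ attains zero penalty, and the minimum of (1) is at most the observed loss of $f^*$. Write $\hat\Omega$ for the matching used by the minimizer. Each example contributes an excess loss of absolute value at most $LB$, so
$$P_n\xi_{\hat f}\le\frac{2bLB}n,\qquad \sum_{(x,x')\in\hat\Omega}\|\hat f(x)-\hat f(x')\|\le\frac{mnLB}\lambda\le\frac{LB}n.\tag{5}$$
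Combining (3)–(5),
$$\mathbb E\,\mathcal E(\hat f)\le C\,\mathbb EV(\hat f)+\frac{C(b+p\log(mn))}n.\tag{6}$$

Let $\hat A_{j,s}=\{\hat f_j>s\}$. Bounding the Euclidean norm by the $\ell_1$ norm,
$$V(\hat f)\le\sum_{j=1}^K\int\frac1m\sum_dV_d(\hat A_{j,s})\,ds,\tag{7}$$
where each integral is over a fixed interval of length at most $B$.

Call $(j,s)$ *split* if some pair in $\hat\Omega$ has exactly one member in $\hat A_{j,s}$. By (5), the split levels have total length at most $\sqrt KLB/n$. They contribute at most this amount to (7). It remains to bound the contribution of the unsplit levels.

**CLAIM 1.** Here $\hat\Omega$ is the true matching. Fix $(j,s)$ and use the coins of Appendix A.2. Given the coins of all other domains, a trace can avoid splitting a true pair only if $k_d(A)$ coins in domain $d$ take prescribed values. So it splits no true pair with probability at most $2^{-\max_dk_d(A)}$.

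By a union bound, the largest value of $\max_dk_d(A)$ among such traces has expectation at most $\log_2\Pi+2$. By (2), their largest instability has expectation at most $Cv\log(mn)/n$. Substituting into (7) and (6) proves part 1.

**CLAIM 2.** Suppose that $(j,s)$ is not split. The matching between domains $d$ and $m$ leaves out $2b$ inputs on each side, so the observed counts of $\hat A_{j,s}$ differ by at most $2b$. The counts before corruption then differ by at most $4b$, and $\hat A_{j,s}$ is balanced.

At every unsplit level, the integrand of (7) is therefore at most the supremum in Proposition 1. Fubini's theorem and (6) prove part 2.

**CLAIM 3.** First suppose that $q=m-1\ge2v$. From now on, $c$ and $C$ denote positive constants that depend only on $m$ and $v$, and $n$ is large.

Let $\pi(k;\mu)$ be the Poisson mass function with mean $\mu$. We use two consequences of Stirling's formula. First, $\pi(k;\mu)\le\min\{1,\mu^{-1/2}\}$ always. Second, for fixed $R$ and large $\mu$, we have $\pi(k;\mu)\ge c_R\mu^{-1/2}$ whenever $|k-\mu|\le R\sqrt\mu$.

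*Step 1: The models.* Put
$$u=\Bigl\lfloor\frac{n^{v/q}}{4\sqrt v}\Bigr\rfloor,\qquad r=u^2,\qquad H=\Bigl\lfloor\frac n{16vr}\Bigr\rfloor\ge1 .$$
The input space consists of a point $\perp$ and a set $U$. The set $U$ is a disjoint union of *arms*, each an ordered list of $2r$ points. There are $H$ arms for each pair $(g,j)\in\{1,2\}\times\{1,\dots,v\}$. Thus $n/8\le|U|\le n/4$.

A set $S\in\mathcal S_g$ is formed as follows. For each $j$, choose one arm of type $(g,j)$ and take its first $t_j$ points, where $r<t_j\le2r$. Then $|S|\ge r$ and $|U\setminus S|\ge n/16$. Since $|\mathcal S_g|=(Hr)^v\ge(n/32v)^v$ and $r\le n^{2v/q}$,
$$\Lambda:=|\mathcal S_g|\,r^{-q/2}\ge c.\tag{8}$$

Divide each arm into $2u$ consecutive *runs* of $u$ points. Define weights on $U$ by letting $w_1$ equal $3/2$ on odd runs and $1/2$ on even runs, and $w_d\equiv1$ for $d\ge2$. Then
$$w_1(U)=|U|,\qquad 0\le w_1(S)-|S|\le vu/2 .$$
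The alternating weights are used to handle the boundary case $m=2v+1$.

In the model $P_S$, the object is a bit with $P(O=1)=|S|/n$. Views are drawn independently across domains as follows.

- If $O=1$, then $Y^d=1$, and $X^d$ is drawn from $S$ with probability proportional to $w_d$.
- If $O=0$, then $Y^d=1$ with probability $c_S=(|U|-|S|)/(n-|S|)\le1/4$. In that case $X^d$ is drawn from $U\setminus S$ with probability proportional to $w_d$. Otherwise $Y^d=0$ and $X^d={\perp}$.

The causal predictor $f_S$ equals $1$ on $S$ and $c_S$ elsewhere. Let $\mathcal F=\{f_S:S\in\mathcal S_1\cup\mathcal S_2\}$, so that Assumption 1 holds. Given $O$, the probability of any input differs between domains by a factor of at most $3$. This gives Assumption 3 with $\gamma=1/3$.

For fixed $j$, the trace of an initial segment on $N$ points is empty or is determined by its last point. So the sets $S$ have at most $(N+1)^v$ traces. At a level below $1$, the level set of $f_S$ is $S$ or the whole space, and at other levels it is empty. This proves Assumption 2(a). The value $c_S$ has at most $N+1$ positions among $N$ levels, which proves Assumption 2(b) with $p=v+1$.

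*Step 2: Chance balance has constant probability.* Every label equals $\mathbf 1_U(X)$, so the data are equivalent to the counts $N_d(x)$ for $x\in U$. Let $Q$ be the reference law under which these counts are independent Poisson variables with means $w_d(x)$. Let $Z_g$ be the number of balanced sets in $\mathcal S_g$, meaning those with $N_1(S)=\dots=N_m(S)$.

Summing over common values in $[|S|,|S|+u]$ gives $Q(S\text{ balanced})\ge cr^{-q/2}$. Hence $\mathbb E_QZ_g\ge c\Lambda$.

For the second moment, take $S,S'\in\mathcal S_g$, and let $\delta=|S\triangle S'|$. For each $d$ and all integers $k,k'$,
$$Q\bigl(N_d(S)=k,\ N_d(S')=k'\bigr)\le Cr^{-1/2}(1+\delta)^{-1/2}.\tag{9}$$
To see this, assume by symmetry that $|S\setminus S'|\ge\delta/2$. The larger of $S\cap S'$ and $S'\setminus S$ has at least $r/2$ points. Conditioning on the count in the smaller one prescribes both the count in the larger one and the count in $S\setminus S'$. These counts are independent, which proves (9).

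If $S$ and $S'$ differ in some choice of arm, then $\delta\ge r$. Condition on domain $m$ and apply (9) to the other domains. Both sets are then balanced with probability at most $Cr^{-q}$. Such pairs contribute at most $C\Lambda^2$ to $\mathbb E_QZ_g^2$.

Now suppose that the sets use the same arms, with lengths $t$ and $t'$, so that $\delta=\|t-t'\|_1$. Put $D=N_1-N_m$. The difference $D(S')-D(S)$ does not involve the domain-$m$ count on the first $r$ points of the first arm. Conditioning on everything except that count gives
$$Q\bigl(D(S)=D(S')=0\bigr)\le r^{-1/2}\,Q\bigl(D(S')=D(S)\bigr).$$
Apply (9) to the remaining $q-1$ domains. Since $(q-1)/2\ge v-\frac12$,
$$Q(S,S'\text{ balanced})\le Cr^{-q/2}(1+\delta)^{-(v-1/2)}\,Q\bigl(D(S')=D(S)\bigr).\tag{10}$$

Fix $S$. Partition the range of $t_1'$ into its $u$ runs, and cut the run containing $t_1$ at $t_1$. Let $I$ be one of the resulting intervals, at distance $a_I$ from $t_1$, and fix $t_2',\dots,t_v'$.

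As $t_1'$ moves through $I$ away from $t_1$, the variable $D(S')-D(S)$ performs a random walk. Its steps are i.i.d., are independent of its starting value, and follow one of finitely many fixed laws with mean $\pm\frac12$. Such a walk is transient. Its expected number of visits to any point is at most the expected number of visits to its starting point, which is a finite constant. Therefore
$$\sum_{t_1'\in I}Q\bigl(D(S')=D(S)\bigr)\le C.$$
For the other coordinates, we use
$$\sum_{z\in\mathbb Z^{v-1}}(1+a_I+\|z\|_1)^{-(v-1/2)}\le C(1+a_I)^{-1/2}.$$
On either side of $t_1$, the $i$-th interval has $a_I\ge(i-2)u$, so
$$\sum_I(1+a_I)^{-1/2}\le2\Bigl(2+\sum_{i=1}^u(iu)^{-1/2}\Bigr)\le8 .$$
Thus the sum of (10) over $t'$ is at most $Cr^{-q/2}$.

Altogether, $\mathbb E_QZ_g^2\le C(\Lambda+\Lambda^2)\le C\Lambda^2$ by (8). The Paley–Zygmund inequality gives $Q(Z_g\ge c\Lambda)\ge c_1$ for a constant $c_1>0$. The variables $Z_1$ and $Z_2$ depend on disjoint arms, so
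$$Q(Z_1\ge c\Lambda,\ Z_2\ge c\Lambda)\ge c_1^2.\tag{11}$$

*Step 3: Every balanced set explains the data.* Put $T_d=N_d(U)$. Let $\mathcal T$ be the event that both of the following hold:

- every $T_d$ is within $R\sqrt n$ of $|U|$;
- the domain-$m$ count of every initial segment of every arm is within $R\sqrt n$ of its length.

Chebyshev's inequality, together with Kolmogorov's maximal inequality summed over the arms, gives $Q(\mathcal T^c)\le(m+1)/R^2$. Fix $R$ so that this is at most $c_1^2/2$. For large $n$, all $T_d\le n$ on $\mathcal T$.

Under $P_S$, each domain is multinomial, and the domains are independent given their common count $k$ in $S$. This count has probability
$$\beta(k)=\frac{\pi(k;|S|)\,\pi(n-k;n-|S|)}{\pi(n;n)}\le C\pi(k;|S|).$$
Write each multinomial as a Poisson law conditioned on its total. At any data set in $\mathcal T$ for which $S$ is balanced with count $k$, this gives
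$$\frac{P_S}{Q}=\left[\frac{\pi(k;|S|)}{\beta(k)^q\,\pi(k;w_1(S))}\right]\left[\prod_{d=1}^m\frac{\pi(n-T_d;n-|U|)}{\pi(n;n)}\right]\left[\frac{\pi(T_1-k;\mu)}{\pi(T_1-k;\mu')}\right],$$
where $\mu=|U\setminus S|$ and $\mu'=w_1(U\setminus S)$.

The first factor is at least $cr^{q/2}$, by the upper bounds on $\beta$ and $\pi$. The second is at least $c$, by the lower bound on $\pi$. Since $\log(\mu/\mu')\ge(\mu-\mu')/\mu$, the third is at least
$$\exp\bigl((\mu-\mu')(T_1-k-\mu)/\mu\bigr).$$
This is also at least $c$, because $|\mu-\mu'|\le v\sqrt n$, $|T_1-k-\mu|\le(v+1)R\sqrt n$ and $\mu\ge n/16$.

Let $\bar P_g$ be the uniform mixture of $P_S$ over $\mathcal S_g$. We have shown that $\bar P_g\ge c(Z_g/\Lambda)Q$ on $\mathcal T$. With (11) and the choice of $R$,
$$\sum_{\text{data}}\min\{\bar P_1,\bar P_2\}\ge c.\tag{12}$$

*Step 4: From testing to estimation.* Let $\|\cdot\|_U$ be the Euclidean norm on $U$. Each point of $U$ has probability at least $1/(3n)$ in every domain. Under $P_S$ we therefore have
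$$\mathcal E(f)\ge\frac{\|f-f_S\|_U^2}{3n}.\tag{13}$$
For $S\in\mathcal S_1$ and $S'\in\mathcal S_2$, we have $\|f_S-f_{S'}\|_U^2\ge(3/4)^2r\ge r/2$.

Draw $S$ uniformly from $\mathcal S_1\cup\mathcal S_2$. Given any estimate $\hat f$, guess the group of the member of $\mathcal F$ nearest to $\hat f$. By (12), this guess is wrong with probability at least $c/2$. Whenever it is wrong, $\|\hat f-f_S\|_U^2\ge r/8$. By (13), the average risk is at least $cr/n\ge cn^{-1+2v/q}$. This proves part 3 for $m\ge2v+1$.

For $m\le2v$, take the construction with $2v+1$ domains and keep only the first $m$. Discarding data preserves (12), and (13) still holds. Here $r\ge cn$, so the risk is at least $c$. ∎

**Comment on Theorem 1.** Assumption 3 can be dropped at the cost of an additive term. Let $b=0$ and $2v+2\le m'\le m$. In Appendix A.2, replace $\min_dk_d(A)$ by the $m'$-th largest of these numbers, and use only the corresponding $m'$ domains to bound the probability of balance. This gives $P(\kappa\ge k)\le\Pi k^{-(m'-1)/2}$. Every balanced set then has average instability at most $m'/m+2\kappa/n+2\Delta$. Under Assumptions 1 and 2 alone, (6) and (7) yield
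$$\mathbb E\,\mathcal E(\hat f)\le C\left[\frac{m'}m+\frac{(2mn+2)^{2v/(m'-1)}+p\log(mn)}n\right].$$
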